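# A Short Proof of Output-Feedback Stabilization for the Viscous Liquid-Tank System

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two output-feedback stabilization theorems of Karafyllis, Vokos and Krstic for a moving tank whose liquid obeys the viscous Saint-Venant equations. The theorems state that, under explicit inequalities for the gains, every classical solution starting in a prescribed sublevel set of a Lyapunov functional converges exponentially to the desired equilibrium without spilling. The proof rests on one local energy balance and on a cancellation between the feedback law and the momentum filter. It covers the full-order and the reduced-order observer at once. The controllers, the sets of initial conditions and the norms are the original ones, while the conditions on the gains are weaker.

**Keywords:** Saint-Venant model, output feedback, Lyapunov functional, effective velocity, PDEs.

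## 1. Introduction

Moving a tank of liquid by acting on its acceleration is a benchmark problem in the control of Partial Differential Equations (PDEs); see [2,12] for inviscid models. For the nonlinear viscous Saint-Venant model, Karafyllis and Krstic [7] constructed a Control Lyapunov Functional and a state feedback law that prevents spilling. Wall friction and surface tension were treated in [10,11], and these results are reviewed in [8]. A recent boundary stabilization result for the linearized viscous equations is [5].

The feedback law of [7] needs the tank velocity and the liquid momentum. Karafyllis, Vokos and Krstic [9] replaced both by estimates computed from the tank position and the liquid levels at the walls. Their Theorems 1 and 2 give exponential convergence of classical solutions that start in a sublevel set of a Lyapunov functional, under conditions on the gains.

The proof in [9] is the only one known to us. It imports four lemmas from [7] and regards the output feedback as a perturbation of the state feedback. A chain of six Young inequalities absorbs the perturbation, and a continuity argument controls the ratio of the highest to the lowest liquid level. The computation is then repeated for the second observer.

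In this paper we keep the Lyapunov functionals of [9], which are part of the statements, and simplify the argument in three ways.

1. We make no comparison with the state feedback. The product of the liquid momentum and its estimate, which the feedback law generates, is cancelled exactly by a part of the filter term. Each of the three remaining terms is handled by completing one square.
2. We work on one fixed sublevel set, where the functional, the lower bound for its dissipation and the squared norm are comparable. Invariance and decay then follow together from one scalar inequality. No state-dependent comparison functions are needed, and the ratio of levels is not tracked.
3. One local balance law gives the whole energy identity, and one computation serves both observers.

The cancellation also weakens the conditions on the gains (see Remark (b) in Section 4). Apart from calculus and the Cauchy-Schwarz inequality, the only result used without proof is Wirtinger's inequality.

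Several ingredients are due to others. The controllers and functionals are those of [7,9], and Wirtinger's inequality plays the same role there. The effective velocity and its energy go back to Bresch and Desjardins [1]; see also [4]. Lemma 1 below combines Lemma 2 of [7] with equation (3.17) of [9]. Lemma 2 below is Lemma 1 of [7] and rests on a device of Kanel' [6]. Both are proved here in full.

The paper is organized as follows. Section 2 recalls the model and Section 3 the controllers. The theorems are stated in Section 4 and proved in Section 5. Section 6 contains concluding remarks.

**Notation.**

* $\Re_+=[0,+\infty)$. The norm of $L^2(0,L)$ is $\|\cdot\|_2$, and $\int$ without limits means integration over $x\in[0,L]$.
* $h[t]$ is the profile $x\mapsto h(t,x)$. The argument $t$ is usually omitted.
* Wirtinger's inequality [3] states that $\pi\|v\|_2\le L\|v_x\|_2$ for all $v\in C^1([0,L])$ with $v(0)=v(L)=0$.

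## 2. Description of the Problem

Let $\xi$ be the position error of the tank, $w$ its velocity and $-f$ its acceleration. Let $h>0$ be the liquid level and $v$ the liquid velocity relative to the tank. The model is

$$\dot\xi=w,\qquad \dot w=-f \tag{2.1}$$

$$h_t+(hv)_x=0 \tag{2.2}$$

$$(hv)_t+\left(hv^2+\tfrac12gh^2\right)_x=\mu(hv_x)_x+hf \tag{2.3}$$

for $t>0$ and $x\in(0,L)$, together with

$$v(t,0)=v(t,L)=0,\qquad \int h(t,x)\,dx=m,\qquad\text{for } t\ge0. \tag{2.4}$$

Here $g,\mu,L,m>0$ are constants. The equilibrium level $h^*=m/L$ lies below the height $H_{\max}$ of the walls.

As in [9], a *classical solution* has $f\in C^0(\Re_+)$, $\xi\in C^1(\Re_+)\cap C^2((0,+\infty))$, $w\in C^0(\Re_+)\cap C^1((0,+\infty))$,

$$h\in C^1(\Re_+\times[0,L];(0,+\infty))\cap C^2((0,+\infty)\times(0,L)),$$

$$v\in C^0(\Re_+\times[0,L])\cap C^1((0,+\infty)\times[0,L]),$$

and $v[t]\in C^2((0,L))$ for $t>0$. Controller states belong to $C^0(\Re_+)\cap C^1((0,+\infty))$.

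Only $\xi$, $h(t,0)$ and $h(t,L)$ are measured. The goal is to steer $(\xi,w,h,v)$ to $(0,0,h^*,0)$ while keeping the liquid below $H_{\max}$. We write

$$p=\int hv\,dx,\qquad d=\mu\big(h(t,L)-h(t,0)\big),\qquad u=v+\mu\frac{h_x}{h} \tag{2.5}$$

for the liquid momentum, the scaled level difference and the effective velocity.

## 3. The Dynamic Output Feedback Laws

This section recalls the constructions of [7,9]. Let $\sigma,q,k,\gamma,\beta>0$ and $\lambda\in[0,1]$ be constants.

### *3.1. The Lyapunov Functional and the State Space*

Let $S$ be the set of all $(\xi,w,h,v)\in\Re^2\times H^1(0,L)\times C^0([0,L])$ with $h>0$ on $[0,L]$, $\int h\,dx=m$ and $v(0)=v(L)=0$. On $S$ define

$$V=\int\mathcal E\,dx+\frac{qk^2}{2}\xi^2+\frac q2(w+k\xi)^2,\qquad \mathcal E=\frac h2(u^2+v^2)+g(h-h^*)^2. \tag{3.1}$$

The integral is the sum $E+W$ of the two energies in [9]. Define also

$$G(h)=\int_{h^*}^h\frac{|l-h^*|}{\sqrt l}\,dl,\qquad c=\frac1{\mu\sqrt g},\qquad R=\frac1c\min\left(G(H_{\max}),\tfrac43h^*\sqrt{h^*}\right). \tag{3.2}$$

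Evaluating the integral gives formulas (3.4), (3.5) of [9]. The function $G$ is an increasing $C^1$ bijection of $(0,+\infty)$ onto $(-\frac43h^*\sqrt{h^*},+\infty)$. Hence the functions

$$h_\pm(r)=G^{-1}(\pm cr),\qquad B(r)=\frac{2\pi^2\mu\,h_-(r)}{mL^2\,h_+(r)} \tag{3.3}$$

are continuous on $[0,R)$, and $0<h_-(r)\le h_+(r)<H_{\max}$.

The state space is $X=\{(\xi,w,h,v)\in S: V<R\}$, and we use the norm

$$\|(\xi,w,h,v)\|_X=\left(\xi^2+w^2+\|h\|_2^2+\|h_x\|_2^2+\|v\|_2^2\right)^{1/2}.$$

### *3.2. The Controllers*

Both controllers contain the momentum filter

$$\dot z=mf-\frac g2\left(h^2(t,L)-h^2(t,0)\right)-\beta(z-d). \tag{3.4}$$

The controller with the full-order observer is

$$\begin{gathered}\frac{d\hat\xi}{dt}=\hat w-2\gamma(\hat\xi-\xi),\qquad \frac{d\hat w}{dt}=-f-\left(\tfrac12+\gamma^2\right)(\hat\xi-\xi),\\ f=-\sigma\left(2\lambda z+(1-2\lambda)d-q(\hat w+k\xi)+q\gamma(\hat\xi-\xi)\right).\end{gathered} \tag{3.5}$$

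The controller with the reduced-order observer is

$$\dot\zeta=-\gamma\zeta-\gamma^2\xi-f,\qquad f=-\sigma\left(2\lambda z+(1-2\lambda)d-q(\zeta+(\gamma+k)\xi)\right). \tag{3.6}$$

The corresponding functionals are

$$\Phi=V+\frac{\sigma q^2}{2\gamma}(\hat\xi-\xi)^2+\frac{\sigma q^2}{\gamma}\left(\hat w-w-\gamma(\hat\xi-\xi)\right)^2+\frac\lambda2(z-p-d)^2,$$

$$\Psi=V+\frac{\sigma q^2}{\gamma}(\zeta-w+\gamma\xi)^2+\frac\lambda2(z-p-d)^2.$$

## 4. Main Results

**Theorem 1 (Full-Order Observer):** *Let $r\in[0,R)$, $\lambda\in[0,1]$, and let $\sigma,q,k,\gamma,\beta>0$ satisfy*

$$\frac{8k}{q}<\min\left(\sigma,\frac{4g}{\mu L}\right),\qquad 4\sigma<\beta<B(r). \tag{4.1}$$

*Then there are constants $M,\varphi>0$ such that every classical solution of (2.1)-(2.4), (3.4), (3.5) with $\Phi\le r$ at $t=0$ satisfies, for all $t\ge0$,*

$$(\xi(t),w(t),h[t],v[t])\in X,\qquad \max_{0\le x\le L}h(t,x)<H_{\max},\qquad N(t)\le M\exp(-\varphi t)N(0), \tag{4.2}$$

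*where*

$$N=\|(\xi,w,h-h^*,v)\|_X+|\hat\xi-\xi|+|\hat w-w|+\sqrt\lambda\,|z-p-d|.$$

**Theorem 2 (Reduced-Order Observer):** *Under the same assumptions on $r$, $\lambda$ and the gains, there are constants $M,\varphi>0$ such that every classical solution of (2.1)-(2.4), (3.4), (3.6) with $\Psi\le r$ at $t=0$ satisfies (4.2) for all $t\ge0$, where now*

$$N=\|(\xi,w,h-h^*,v)\|_X+|\zeta-w+\gamma\xi|+\sqrt\lambda\,|z-p-d|.$$

**Remarks: (a)** Theorems 1 and 2 of [9] draw these conclusions from the conditions

$$\frac{8k}{q}<\sigma<\frac{2g}{\mu L},\qquad 8\sigma<\beta+4\sigma<B(r). \tag{4.3}$$

Since (4.3) implies (4.1), both theorems of [9] are obtained at full strength.

**(b)** Under (4.1), the gain $\sigma$ can take any value in $(0,B(r)/4)$, for suitable $k/q$ and $\beta$. Under (4.3) it must be less than both $B(r)/8$ and $2g/(\mu L)$. We do not claim that (4.1) is optimal.

**(c)** As in [9], the theorems are estimates for classical solutions and do not assert that such solutions exist.

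## 5. Proofs

Throughout this section we use the variable

$$y=d-q(w+k\xi). \tag{5.1}$$

**Lemma 1:** *Along every classical solution of (2.1)-(2.4), the quantities $p+d$ and $V$ are continuous for $t\ge0$, and for $t>0$*

$$\frac{d}{dt}(p+d)=mf-\frac g2\left(h^2(t,L)-h^2(t,0)\right), \tag{5.2}$$

$$\dot V=-\mu\int(gh_x^2+hv_x^2)\,dx-qk^3\xi^2+\frac kq(d-y)^2+f\,(y+2p). \tag{5.3}$$

**Proof:** Continuity follows from the continuity of $h,h_x,v$ on $\Re_+\times[0,L]$. Differentiating (2.2) in $x$ gives $(h_x)_t+(h_xv)_x=-(hv_x)_x$. Adding $\mu$ times this equation to (2.3) removes the viscous term:

$$(hu)_t+(huv)_x=h(f-gh_x). \tag{5.4}$$

Put $D=\partial_t+v\partial_x$. By (2.2), $(h\phi)_t+(h\phi v)_x=hD\phi$ for every $C^1$ function $\phi$. Thus (5.4) and (2.3) read

$$hDu=h(f-gh_x),\qquad hDv=h(f-gh_x)+\mu(hv_x)_x.$$

Multiply the first equation by $u$, the second by $v$ and (2.2) by $2g(h-h^*)$, and add. Since $h(u-v)=\mu h_x$, the result is

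$$\mathcal E_t+\left(v\left[\frac h2(u^2+v^2)+2gh(h-h^*)-\mu hv_x\right]\right)_x=fh(u+v)-\mu(gh_x^2+hv_x^2). \tag{5.5}$$

Both (5.4) and (5.5) have the form $A_t+(vF)_x=C$, with $A,F,C$ continuous on $(0,+\infty)\times[0,L]$. Integrate over $[t_1,t_2]\times[\varepsilon,L-\varepsilon]$, where $0<t_1<t_2$, and let $\varepsilon\to0$. Since $v$ vanishes at the walls, we obtain $\frac d{dt}\int A\,dx=\int C\,dx$.

Now $\int hu\,dx=p+d$, so (5.4) gives (5.2). Likewise $\int h(u+v)\,dx=2p+d$, so (5.5) gives (5.3) once we add the following consequence of (2.1):

$$\frac d{dt}\left(\frac{qk^2}2\xi^2+\frac q2(w+k\xi)^2\right)=-qk^3\xi^2+qk(w+k\xi)^2-fq(w+k\xi).\qquad\triangleleft$$

**Lemma 2:** *If a state in $S$ satisfies $V\le\rho<R$, then $h_-(\rho)\le h\le h_+(\rho)$ on $[0,L]$.*

**Proof:** Since $u^2+v^2\ge\frac12(u-v)^2$, we have

$$\mathcal E\ge\frac{\mu^2h_x^2}{4h}+g(h-h^*)^2\ge\mu\sqrt g\,\frac{|h-h^*|\,|h_x|}{\sqrt h}=\frac1c\left|(G(h))_x\right|.$$

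The function $h$ takes its mean value $h^*$ at some point, and $G(h)$ vanishes there. Integrating from that point gives $|G(h(x))|\le c\rho$ for all $x$. $\triangleleft$

**Proof of Theorems 1 and 2:**

*Step 1: A common form.* For Theorem 1 put $a=\hat\xi-\xi$ and $e=\hat w-w-\gamma a$. Then $\dot a=e-\gamma a$ and $\dot e=-\frac12a-\gamma e$. For Theorem 2 put $a=0$ and $e=\zeta-w+\gamma\xi$. Then $\dot e=-\gamma e$. In both cases define

$$\Theta=\frac{\sigma q^2}\gamma\left(e^2+\frac{a^2}2\right),\qquad \hat p=z-d,\qquad \eta=\hat p-p,\qquad U=V+\Theta+\frac\lambda2\eta^2.$$

Thus $U$ is $\Phi$ in the first case and $\Psi$ in the second. The equations for $a,e$, together with (3.4)-(3.6) and (5.2), give in both cases

$$\dot\Theta=-2\gamma\Theta,\qquad \dot\eta=-\beta\hat p,\qquad f=-\sigma(y+2\lambda\hat p-qe).$$

By (5.3), for $t>0$,

$$-\dot U=\mu\int(gh_x^2+hv_x^2)\,dx+qk^3\xi^2-\frac kq(d-y)^2+2\gamma\Theta+J, \tag{5.6}$$

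where $J=\sigma(y+2\lambda\hat p-qe)(y+2p)+\lambda\beta\eta\hat p$.

*Step 2: The cancellation.* Since $p+\eta=\hat p$, the product $4\sigma\lambda\hat pp$ in $J$ combines with the part $4\sigma\lambda\eta\hat p$ of the filter term to give $4\sigma\lambda\hat p^2$. Hence

$$J=\sigma(y-qe)(y+2p)+\sigma\lambda(4\hat p^2+2\hat py)+\lambda(\beta-4\sigma)\eta\hat p.$$

Complete one square in each term:

$$\begin{aligned}2(y-qe)(y+2p)&=(y+2p-qe)^2+y^2-4p^2-q^2e^2,\\ 4\hat p^2+2\hat py&=\left(2\hat p+\tfrac12y\right)^2-\tfrac14y^2,\\ 2\eta\hat p&=\hat p^2+\eta^2-p^2.\end{aligned}$$

Discard the first square on each right-hand side. Since $0\le\lambda\le1$ and $\beta>4\sigma$, we get

$$J\ge\frac\sigma4y^2+\frac{\beta-4\sigma}2\lambda\eta^2-\frac\beta2p^2-\frac{\sigma q^2}2e^2. \tag{5.7}$$

*Step 3: Dissipation on a sublevel set.* By continuity of $B$, fix $\rho\in(r,R)$ with $\beta<B(\rho)$, and write $h_\pm=h_\pm(\rho)$. Consider a time at which $U\le\rho$. Lemma 2 gives $h_-\le h\le h_+$, so the Cauchy-Schwarz and Wirtinger inequalities give

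$$d^2\le\mu^2L\|h_x\|_2^2,\qquad p^2\le mh_+\|v\|_2^2,\qquad \int hv_x^2\,dx\ge\frac{\pi^2h_-}{L^2}\|v\|_2^2,$$

the last one for $t>0$. Insert these bounds and (5.7) in (5.6), using $(d-y)^2\le2d^2+2y^2$ and $\sigma q^2e^2\le\gamma\Theta$. For $t>0$ we obtain $\dot U\le-Q$, where

$$\begin{aligned}Q={}&\mu\left(g-\frac{2k\mu L}q\right)\|h_x\|_2^2+\frac{mh_+}2\big(B(\rho)-\beta\big)\|v\|_2^2+qk^3\xi^2\\ &+\left(\frac\sigma4-\frac{2k}q\right)y^2+\frac{\beta-4\sigma}2\lambda\eta^2+\gamma\Theta.\end{aligned}$$

By (4.1) and the choice of $\rho$, the coefficients of $\|h_x\|_2^2$, $\|v\|_2^2$, $\xi^2$, $y^2$, $\lambda\eta^2$ and $\Theta$ are all positive.

Whenever $U\le\rho$, each of $U$, $Q$ and $N^2$ lies between two positive constant multiples of

$$\|h_x\|_2^2+\|v\|_2^2+\xi^2+w^2+a^2+e^2+\lambda\eta^2.$$

Indeed, $h$ lies in $[h_-,h_+]$, and both $\|h-h^*\|_2\le L\|h_x\|_2$ and $|d|$ are dominated by $\|h_x\|_2$. Moreover, a fixed invertible linear change of variables alters a sum of squares by at most a constant factor. The changes needed are:

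* for $U$: $(v,u)\leftrightarrow(v,h_x/h)$ and $(\xi,w+k\xi)\leftrightarrow(\xi,w)$;
* for $Q$: $(d,\xi,y)\leftrightarrow(d,\xi,w)$;
* for $N$ in Theorem 1: $(a,\hat w-w)\leftrightarrow(a,e)$.

Hence there are constants $\varphi,K>0$, independent of the solution, such that

$$U\le\rho\quad\Longrightarrow\quad K^{-1}N^2\le U\le KN^2\quad\text{and, if } t>0,\quad \dot U\le-2\varphi U. \tag{5.8}$$

*Step 4: Conclusion.* The function $U$ is continuous and $U(0)\le r<\rho$. Let $T\in(0,+\infty]$ be the first time at which $U=\rho$, with $T=+\infty$ if there is none. By (5.8),

$$U(t)\le\exp(-2\varphi t)\,U(0)\le r\qquad\text{for } t\in[0,T).$$

A finite $T$ would give $\rho=U(T)\le r$, so $T=+\infty$. Therefore $V\le U\le r<R$ for all $t\ge0$. The state remains in $X$, and $h\le h_+(r)<H_{\max}$ by Lemma 2. Finally, (5.8) gives $N(t)\le K\exp(-\varphi t)N(0)$, which completes (4.2) with $M=K$. $\triangleleft$

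## 6. Concluding Remarks

The two stabilization theorems of [9] follow, under the weaker conditions (4.1), from the balance law (5.5), the level bound of Lemma 2 and the algebraic inequality (5.7). Once the feedback is written as in Step 1, the decay of $U$ depends on the velocity observer only through $\dot\Theta=-2\gamma\Theta$ and $\sigma q^2e^2\le\gamma\Theta$. This explains why the two observers require the same gains.

We have not addressed the numerical schemes of [9], the existence of closed-loop solutions, or the extension to weak solutions.
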